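# Local statistics and gap probability of orthogonal invariant stable matrix ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrary orthogonal invariant $\alpha$-stable ensembles of real symmetric matrices, with $0<\alpha<2$ fixed. Assume that the eigenvalue distribution converges in law to a limit that is not almost surely a point mass. We prove that the local statistics at every fixed energy are then those of the GOE at a random density. Any sequence of non-scalar ensembles meets the assumption along subsequences, after rescaling and a random shift. When the limit is random, the gap probability is bounded below by a power $c\ell^{-k\alpha}$ of the gap length, and every integer $k\ge1$ gives the exact order for some ensemble.

---

The Gaussian orthogonal ensemble (GOE) of random matrix theory [1] is invariant under changes of basis and stable under addition. Bertuola, Bohigas and Pato [2], and independently Toscano, Vallejos and Tsallis [3], obtained heavy-tailed invariant ensembles by maximizing the Tsallis entropy. For $q>1$ these are GOE matrices divided by the square root of a Gamma variable of shape $\lambda$ (see [4] for other scale variables). They are exactly stable for $\lambda=1/2$, and for $0<\lambda<1$ their normalized sums converge to a stable ensemble of index $2\lambda$. It was found in [2] that their spectral measures are averages of those of the GOE, and that the gap probability can decay as a power.

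In this letter we extend both findings from randomly scaled GOE matrices to the whole class of orthogonal invariant stable ensembles. This class has an infinite-dimensional parameter at each matrix size, and its members are in general not Gaussian mixtures. We show that the mixture formula nevertheless holds in the limit. We also show that the decay of the gap probability is at most polynomial whenever the limiting level density is random.

Lévy matrices with independent entries [5] are stable but not invariant, and GOE statistics for them were proved in [6] in certain ranges of $\alpha$ and of the energy. Invariant models of the free stable laws were built in [7,8], and the largest eigenvalues of some invariant heavy-tailed models were studied in [9]. Kieburg and Zhang [10] classified the unitarily invariant stable laws at fixed size, and pointed to their level density and local statistics as further questions.

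The closest rigorous result is that of Che and Landon [11]. Using the local law of Bao, Erdős and Schnelli [12], they prove universality for $A+OBO^T$ with $O$ Haar distributed. They require bounded norms, a polynomial rate of convergence, and one spectrum close to the quantiles of a regular density. None of this is available for a general stable ensemble. We follow the three-step strategy reviewed in [13], and take the relaxation step from Landon, Sosoe and Yau [14]. Our local law starts from the identity of Pastur and Vasilchuk [15] and allows unbounded matrices. The Gaussian component is extracted from the small jumps of the stable law, with infinitesimal rotations and Stein kernels as in [16].

Let $\mathbb S$ be the space of real symmetric $N\times N$ matrices, with scalar product $\operatorname{tr}XY$ and dimension $d=N(N+1)/2$. We write $\langle X\rangle=N^{-1}\operatorname{tr}X$, and $\|X\|$, $\|X\|_2$ for the operator and Hilbert–Schmidt norms. The eigenvalues are $E_1\le\dots\le E_N$ and their empirical distribution is $\mu_X$. We put $m_\nu(z)=\int(x-z)^{-1}d\nu(x)$ and $m_X=m_{\mu_X}$. The letter $W$ denotes a GOE matrix with off-diagonal variance $1/N$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$.

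A random $H\in\mathbb S$ is $\alpha$-stable if, for each $k$, the sum of $k$ independent copies has the law of $k^{1/\alpha}H$ plus a constant matrix. Fix $0<\alpha<2$. Then $H$ is a constant plus the compensated sum of the points $X_k$, called jumps, of a Poisson process. Its intensity $\Lambda$ is a mixture of the measures $\alpha x^{-\alpha-1}dx$ along rays [17]. If $H$ is orthogonal invariant, so is $\Lambda$, and the constant and the compensators are scalar. We call $H$ non-scalar if it is not almost surely a multiple of the identity.

Let $H=H_N$ be any sequence of invariant $\alpha$-stable ensembles. Our only hypothesis is

$$\mu_{H}\to\mu\ \text{ in law, where the random probability measure }\mu\text{ is not a.s. a point mass.}\tag{1}$$

Let $E_{\rm GOE}(y)$ be the probability that the GOE bulk process of unit density has no point in an interval of length $y$. We prove three statements.

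**(I)** *Under (1), $\mu$ has almost surely a bounded continuous density $\rho$. For every $E\in\mathbb R$, the pair $(\mu_H,\sum_i\delta_{N(E_i-E)})$ converges in law. Given $\mu$, the limiting point process is the GOE bulk process of density $\rho(E)$, which is empty if $\rho(E)=0$. In particular, the probability that $[E,E+\ell/N]$ contains no eigenvalue tends to*

$$\mathcal E(\ell)=\mathbb E\,E_{\rm GOE}\big(\ell\rho(E)\big).\tag{2}$$

**(II)** *Suppose only that each $H_N$ is non-scalar. There are constants $\sigma_N>0$ and random scalars $\zeta_N$ such that $(H_N-\zeta_N)/\sigma_N$ is invariant and $\alpha$-stable, and every subsequence of it has a further subsequence satisfying (1). Moreover, for a uniformly random index $i$, the law of $(E_{i+2}-E_{i+1})/(E_{i+1}-E_i)$ converges along the whole sequence to the GOE spacing ratio law.*

**(III)** *Assume (1). If $\mu$ is deterministic, then $\mathcal E(\ell)=E_{\rm GOE}(\ell\rho(E))$. Otherwise there are $c>0$ and an integer $k\ge1$ such that $\mathcal E(\ell)\ge c\ell^{-k\alpha}$ for all $E$ and all $\ell\ge1$. For each $k\ge1$ there is a sequence satisfying (1) for which $\mathcal E(\ell)\asymp\ell^{-k\alpha}$ at $E=0$.*

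We shall use three facts about the free convolution $\boxplus$.

- It is weakly continuous [18]. If $\mu_A\to\nu_1$ and $\mu_B\to\nu_2$, then $\mu_{A+OBO^T}\to\nu_1\boxplus\nu_2$ in probability. This is [19] for bounded matrices, and follows in general by truncation and the rank inequality.
- If the largest atoms of $\nu_1,\nu_2$ have masses $a_1,a_2$, that of $\nu_1\boxplus\nu_2$ has mass $(a_1+a_2-1)_+$ [18].
- For $\nu=\nu_1\boxplus\dots\boxplus\nu_k$ there are analytic self-maps $\omega_j$ of $\mathbb C^+$ satisfying (3) below [20]. They preserve the imaginary axis if all $\nu_j$ are symmetric.

$$m_\nu(z)=m_{\nu_j}(\omega_j(z)),\qquad \sum_j\omega_j(z)=z-\frac{k-1}{m_\nu(z)}.\tag{3}$$

We begin with the structure of the matrices. Let $X^\circ$ be $X$ minus its $\lceil N/2\rceil$-th eigenvalue, and let $n_X(x)$ be the fraction of eigenvalues of $X^\circ$ outside $[-x,x]$. By homogeneity,

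$$\int n_X(x)\,\Lambda(dX)=\sigma^\alpha x^{-\alpha},\tag{4}$$

and $0<\sigma<\infty$ if $H$ is non-scalar. Suppose for the moment that $\sigma=1$. Split each $X_k^\circ$ into its spectral parts with eigenvalues of modulus in $[0,1]$, $(1,L]$ and $(L,\infty)$. Sum these parts over $k$, compensating only the first, to obtain $H^\circ=H^{(1)}+H^{(2)}+H^{(3)}$.

The matrix $H^\circ$ does not depend on $L$. It is invariant, and it is $\alpha$-stable because its Lévy measure is homogeneous. For the same reason the scalar $H-H^\circ$ is $\alpha$-stable or constant. By (4),

$$\mathbb E\langle (H^{(1)})^2\rangle=\frac{\alpha}{2-\alpha},\qquad \mathbb E\langle|H^{(2)}|\rangle\le L,\qquad \mathbb E\operatorname{rank}H^{(3)}\le NL^{-\alpha}.$$

Hence the laws of $\mu_{H^\circ}$ are tight. The choice $L=N^{2/\alpha}$ shows that $\|H^\circ\|\le N^{2+2/\alpha}$ with probability tending to one. For general $\sigma$ we apply this construction to $H/\sigma$ and write $H=\sigma H^\circ+\zeta$.

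Next we isolate a part of each jump that can be rotated freely. Fix $\theta>0$. If $n_X(\theta)\le1/10$, let $P_X$ be the spectral projection of $X^\circ$ on $[-\theta,\theta]$, let $N'\ge 9N/10$ be its rank, and put

$$Y_X=P_XX^\circ-\frac{\operatorname{tr}P_XX^\circ}{N'}P_X .$$

Otherwise put $P_X=Y_X=0$. Then $\operatorname{tr}Y_X=0$ and $\|Y_X\|\le2\theta$. By invariance $\int Y_X^2\,\Lambda(dX)$ is a scalar $s$, and we claim that

$$\frac1{50}\,\frac{\alpha\,\sigma^\alpha\theta^{2-\alpha}}{2-\alpha}\le s\le\frac{\alpha\,\sigma^\alpha\theta^{2-\alpha}}{2-\alpha}.\tag{5}$$

The upper bound follows from (4). For the lower bound let $a_i$ be the eigenvalues of $X^\circ$. When $P_X\ne0$, at least $2N/5$ of those retained are nonnegative and at least $2N/5$ are nonpositive. Summing over retained indices,

$$\operatorname{tr}Y_X^2=\frac1{2N'}\sum_{i,j}(a_i-a_j)^2\ge\frac15\sum_i a_i^2 .$$

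Let $v\ge0$ be minimal with $n_X(v)\le1/10$. For every $X$ it follows that $\operatorname{tr}Y_X^2\ge\frac15\sum_i a_i^2\,\mathbf 1(v\le|a_i|\le\theta)$. At least $N/10$ indices have $|a_i|\ge v$, so they carry at least a tenth of $\sum_i|a_i|^\alpha$. Integration along rays gives (5).

Write $Y_k=Y_{X_k}$. Let $\mathcal F$ be generated by the spectra of the $X_k$, the projections $P_{X_k}$ and the differences $X_k-Y_k$. The eigenvector matrices of the jumps are independent and Haar distributed. Therefore, given $\mathcal F$, the $Y_k$ are independent and each is uniformly rotated within the range of $P_{X_k}$. The series $Y=\sum_kY_k$ converges in $L^2$, and $F=H-Y$ is $\mathcal F$-measurable.

This shows that no limit of $\mu_{H^\circ}$ is almost surely a point mass. Take $\sigma=\theta=1$, and let $\tilde Y$ be a conditionally independent copy of $Y$. The traceless matrix $U=Y-\tilde Y$ is the difference of two matrices distributed as $H^\circ$. The moment formulas for Poisson sums give

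$$\mathbb E\langle U^2\rangle=2s,\qquad \mathbb E\langle U^4\rangle\le16\,\mathbb E\langle Y^4\rangle\le16(4s+3s^2).$$

If $\mu_{H^\circ}$ were asymptotically a point mass, so would be $\mu_U$, by Weyl's inequalities. The fourth moment bound would then force $\mathbb E\langle U^2\rangle\to0$, contradicting (5). The first assertion of (II) is proved.

Now assume (1). The matrix $H$ has the law of a sum of $k$ independent copies of $k^{-1/\alpha}H+b_N$, and the scalars $b_N$ are bounded by tightness. Passing to a subsequence,

$$\mu\overset{\rm law}=\mu_1\boxplus\dots\boxplus\mu_k,\tag{6}$$

where the $\mu_j$ are the images of independent copies of $\mu$ under $x\mapsto k^{-1/\alpha}x+b$. For $k=2$, the largest atoms satisfy $(a_1+a_2-1)_+\le a_1$, and the two sides have the same law. They are thus equal almost surely, which means that $a_1=0$ or $a_2=1$. By independence and (1), $\mu$ is almost surely atomless.

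The same holds for the limits of $\mu_{H^\circ}$. Comparing $H$ with $H^\circ$, we see that (1) keeps $\sigma$ away from $0$ and $\infty$ and makes $\zeta$ tight. In particular $s\asymp\theta^{2-\alpha}$, and $\|H\|\le N^D$ with probability tending to one, for some $D$.

We turn to the level density. If all open intervals of length $2r$ have $\nu$-mass at most $a$, splitting the integral and applying Cauchy–Schwarz gives

$$|m_\nu(\omega)|\le\frac1r+\Big(a\,\frac{\operatorname{Im}m_\nu(\omega)}{\operatorname{Im}\omega}\Big)^{1/2}.\tag{7}$$

Fix atomless measures $\nu_1,\nu_2$ and put $\nu=\nu_1\boxplus\nu_2$. In the next statement the regularity is essentially due to Belinschi [21], and the stability is a version of [12] without compact support.

**(A)** *The function $\operatorname{Im}m_\nu$ is bounded and extends continuously to $\mathbb R$. Given $c,\varepsilon>0$ and a bounded set of $z\in\mathbb C^+$, there are $\delta>0$ and a weak neighborhood $\mathcal U$ of $(\nu_1,\nu_2)$ with the following property. Let $(\tilde\nu_1,\tilde\nu_2)\in\mathcal U$, $\operatorname{Im}m\ge c$ and $\omega_1+\omega_2=z-1/m$. Suppose that $|m_{\tilde\nu_j}(\omega_j)-m|\le\delta$ for each $j$ with $\operatorname{Im}\omega_j\ge\delta/|m|^2$. Then $|m-m_\nu(z)|\le\varepsilon$.*

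To prove this, take a sequence of such data with $\delta\to0$, $\tilde\nu_j\to\nu_j$ and $z\to z_*$. It suffices to show that $m-m_\nu(z)\to0$ along a subsequence. One index, say $j=1$, has $\operatorname{Im}\omega_1\ge\operatorname{Im}m/(2|m|^2)$, so its approximate equation holds. Since $\nu_1$ is atomless, (7) eventually applies to $\tilde\nu_1$ with $a=1/16$ and a fixed $r$. It gives

$$|m|-\delta\le 1/r+|m|/2 .$$

Thus $m$ is bounded and $\operatorname{Im}\omega_1$ is bounded below. Also $\omega_1$ is bounded, since otherwise tightness would give $m\to0$ along a subsequence. We may therefore assume that $\omega_1\to\omega_*\in\mathbb C^+$.

The functions $h_j(\omega)=-1/m_{\nu_j}(\omega)-\omega$ map $\mathbb C^+$ into itself. They are not automorphisms, for then $m_{\nu_j}$ would be a real rational function and $\nu_j$ would be atomic. We have $\omega_2\to z_*+h_1(\omega_*)\in\mathbb C^+$, so the second approximate equation holds too. Hence, at $z=z_*$, the point $\omega_*$ is fixed by

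$$\omega\mapsto z+h_2\big(z+h_1(\omega)\big).$$

By the Schwarz–Pick lemma, for $\operatorname{Im}z\ge0$ this map has at most one fixed point in $\mathbb C^+$, and its derivative there has modulus less than one. The fixed point therefore continues analytically to $z$ near $z_*$, and for $\operatorname{Im}z>0$ it equals $\omega_1(z)$ of (3). So $m_\nu$ is analytic at $z_*$, with value $m_{\nu_1}(\omega_*)=\lim m$, as required.

Applied to the exact solution of (3), the same argument bounds $|m_\nu|$. It also shows that at each real point either $\operatorname{Im}m_\nu\to0$ or $m_\nu$ continues analytically. This proves (A) and, with (6), the first assertion of (I).

Let $\rho_0$ be the density of $\nu$ at $E$, and put $\xi=\alpha/100$. For a matrix with resolvent $G(z)$ define $\Gamma(z)=1+\langle|G(z)|\rangle$.

**(B)** *Given $\varepsilon>0$, there are $r,c_0>0$ and a neighborhood $\mathcal U$ of $(\nu_1,\nu_2)$ such that the following holds for every $D$. Uniformly over deterministic $A,B_0$ of norm at most $N^D$ with $(\mu_A,\mu_{B_0})\in\mathcal U$, the Stieltjes transform $m$ of $A+OB_0O^T$ satisfies w.o.p.*

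$$|\operatorname{Im}m(x+i\eta)-\pi\rho_0|\le\varepsilon\qquad\text{for all }|x-E|\le r,\quad N^{-1+\xi}\le\eta\le r.\tag{8}$$

*On this event $\Gamma(E+i/N)\le CN^\xi\log N$, and $\operatorname{Im}m(x+i\eta)\ge c_0$ for $|x-E|\le r$ and $r\le\eta\le10$.*

We may assume $\varepsilon<\pi\rho_0$ if $\rho_0>0$. Choose $r<1$ so that $|\operatorname{Im}m_\nu-\pi\rho_0|\le\varepsilon/2$ for $|x-E|\le r$ and $\eta\le r$. Choose $L$ and $\mathcal U$ so that $A$ and $B=OB_0O^T$ each have fewer than $N/200$ eigenvalues outside $[-L,L]$. Most eigenvalues of $A+B$ then lie in $[-2L,2L]$, which provides $c_0$.

The large eigenvalues of $A$ and $B$ cannot cancel. Let $P,Q$ be the two spectral projections outside $[-L,L]$. A union bound over $1/4$-nets of the unit spheres of their ranges gives $\mathbb P(\|PQ\|>1/2)\le2\cdot81^{N/200}e^{-N/32}$, which is exponentially small. When $\|PQ\|\le1/2$, every vector $v$ satisfies $\|PAv+QBv\|^2\ge\frac12(\|PAv\|^2+\|QBv\|^2)$. Since $(A+B)G=1+zG$, it follows that

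$$\|AGv\|+\|BGv\|\le C(\|v\|+\|Gv\|).$$

We evaluate traces in an eigenbasis of $A+B$. For $M\in\{G,AG,BG,GA,GB\}$ and $\|R\|\le1$ this yields

$$\|M\|\le C/\eta,\qquad\|M\|_2^2\le CN\Gamma/\eta,\qquad|\langle RM\rangle|\le C\Gamma.\tag{9}$$

Let $R$ be a function of $A$ with $\|R\|\le1$, and put

$$\Delta=m\langle RBG\rangle-\langle BG\rangle\langle RG\rangle .$$

Let $J$ run over an orthonormal basis of the real antisymmetric matrices, so that $\sum_JJMJ=(M^T-\operatorname{tr}M)/2$. Let $\partial_J$ be the derivative along $O\mapsto e^{xJ}O$. Then $\partial_JG=-G[J,B]G$, and consequently

$$\Delta=\frac2N\sum_J\partial_J\langle RJG\rangle+\frac1N\langle R[G,B]G\rangle.\tag{10}$$

By (9) the last term is $O(\Gamma/N\eta)$. Since $BG=1-(A-z)G$, each trace in $\Delta$ is an affine function of some $\langle MG\rangle$ with $M\in\{1,R,A-z,R(A-z)\}$. For these, $\partial_J\langle MG\rangle=-\langle J[B,GMG]\rangle$. Bessel's inequality and (9) give

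$$\sum_J|\langle RJG\rangle|^2\le\frac{C\Gamma}{N\eta},\qquad\sum_J|\partial_J\Delta|^2\le\frac{C\Gamma^3}{N\eta^3}.$$

Suppose that $\eta\ge N^{-1+\xi}$ and that $\Gamma(z)\le N^{\xi/3}$ w.o.p. Multiply (10) by $\Delta^{p-1}\bar\Delta^{p}$ and integrate by parts for the Haar measure. All quantities are polynomially bounded on the exceptional event, so with $\Psi=N^{-2\xi/3}$,

$$\mathbb E|\Delta|^{2p}\le C_p\big(\Psi\,\mathbb E|\Delta|^{2p-1}+\Psi^2\,\mathbb E|\Delta|^{2p-2}+\Psi^{2p}\big).$$

Hence $\mathbb E|\Delta|^{2p}\le C_p'\Psi^{2p}$ for all $p$, and $|\Delta|\le N^{-\xi/2}$ w.o.p. By a polynomial net, this holds simultaneously over any such range of $z$ and over all $R=(\operatorname{Im}\omega)(A-\omega)^{-1}$ with $|\omega|\le N$ and $\operatorname{Im}\omega\ge1/N$. The same is true with $A$ and $B$ exchanged.

Define $\omega_1=z-\langle BG\rangle/m$ and $\omega_2=z-\langle AG\rangle/m$. They satisfy $\omega_1+\omega_2=z-1/m$, and the choice $\omega=\omega_1$ gives

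$$\Delta=(\operatorname{Im}\omega_1)\,m\,\big(m_A(\omega_1)-m\big).$$

Let $c$ be the least of $c_0$, $\varepsilon$ and, if $\rho_0>0$, $\pi\rho_0-\varepsilon$. Shrink $\mathcal U$ according to (A), with tolerance $\varepsilon/4$. Where $\operatorname{Im}m\ge c$ and $\Gamma\le C\log N$, we have $|m|,|\omega_j|\le C'\log N$, so the bound on $\Delta$ supplies the hypothesis of (A). Thus

$$\operatorname{Im}m\ge c\ \text{ and }\ \Gamma\le C\log N\quad\Longrightarrow\quad|\operatorname{Im}m-\pi\rho_0|\le3\varepsilon/4 .\tag{11}$$

Two elementary bounds complete the argument. First, $\Gamma(x+i\eta/y)\le y\,\Gamma(x+i\eta)$ for $y\ge1$. Second, by a dyadic decomposition, $\Gamma(x+i\eta)\le C\log N$ whenever $\eta\ge1/N$ and $\operatorname{Im}m$ is bounded on the segment from $x+i\eta$ to $x+ir$.

At $\eta=r$, (11) gives (8). Suppose (8) holds w.o.p. down to $\eta_1$. Then $\Gamma\le N^{\xi/3}$ w.o.p. down to $\max(N^{-\xi/4}\eta_1,N^{-1+\xi})$, so (11) is available there. On a descending vertical line, a first point with $|\operatorname{Im}m-\pi\rho_0|=\varepsilon$ would satisfy the hypotheses of (11) and violate its conclusion. So (8) extends to the new range. A bounded number of steps proves (8), and the two elementary bounds give the estimate on $\Gamma(E+i/N)$. This proves (B).

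We come now to the spectral fluctuations. The first step is to exchange part of $Y$ for a GOE matrix. Take

$$\theta=N^{-1/4},\qquad t=N^{-1+\alpha/20}.$$

Let $J$ run over an orthonormal basis of the antisymmetric matrices on the range of $P_{X_k}$. Then $\sum_J[J,[J,Y_k]]=-N'Y_k$. Define nonnegative operators on $\mathbb S$ by

$$\tau_k=\frac1{N'}\sum_J[J,Y_k]\otimes[J,Y_k],\qquad T=\sum_k\tau_k,$$

and denote the trace of such operators by $\operatorname{Tr}$. Second derivatives along rotations of $Y_k$ have conditional mean zero. Summing over $J$ and $k$, we obtain for every smooth $f$ with bounded derivatives

$$\mathbb E\big[Df(Y)[Y]\,\big|\,\mathcal F\big]=\mathbb E\big[\operatorname{Tr}\big(T\,D^2f(Y)\big)\,\big|\,\mathcal F\big].\tag{12}$$

We have $\operatorname{Tr}\tau_k=\operatorname{tr}Y_k^2$ and $\|\tau_k\|\le4\|Y_k\|^2/N'\le18\theta^2/N$, and $\tau_k$ annihilates the identity. The orthogonal group acts irreducibly on traceless symmetric matrices. If $\Pi$ is the projection onto them, it follows that

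$$\mathbb ET=\gamma\Pi,\qquad\gamma=\frac{Ns}{d-1}\asymp\frac{\theta^{2-\alpha}}N .$$

The matrix Bernstein inequality [22] concerns a sum of independent centered symmetric $n\times n$ matrices of norm at most $a$, whose total variance has norm at most $v$. It states that the norm of the sum exceeds $x$ with probability at most $2n\exp[-x^2/(2v+2ax/3)]$. It extends to compensated Poisson sums by approximation. For $T$ we have $a=O(\theta^2/N)$, $v\le a\gamma$ and $\gamma/a\asymp N^{\alpha/4}$. Therefore

$$\|T-\gamma\Pi\|\le\gamma N^{-\alpha/10}\quad\text{w.o.p.}\tag{13}$$

Color the jumps independently with two equally likely colors, and add the colors to $\mathcal F$. This splits $H$ into independent, identically distributed halves $F'+Y'$ and $F''+Y''$. Bernstein's inequality with $a=2\theta$ and $v\le s$ gives $\|Y'\|+\|Y''\|\le N^{-c}$ w.o.p., for some $c>0$. Along a subsequence, $(\mu_{F'},\mu_{F''})$ thus converges in law to the atomless pair $(\mu_1,\mu_2)$ of (6).

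Fix an atomless pair $(\nu_1,\nu_2)$ and a small $\varepsilon>0$, and take $\mathcal U$ from (B). Let $0\le w\le1$ be a continuous function on pairs whose support is at positive Lévy distance from the complement of $\mathcal U$. For a large fixed $D$, define the $\mathcal F$-measurable weight

$$w_N=w(\mu_{F'},\mu_{F''})\,\mathbf 1\big(\|F'\|+\|F''\|\le N^D\big).$$

With an independent $W$, set

$$H_u=F+\sqrt{1-u}\,Y+\sqrt{N\gamma u/2}\;W,\qquad0\le u\le u_*=\frac{2t}{N\gamma}=o(1).$$

Then $H_0=H$, and $K=H_{u_*}$ equals $V+\sqrt t\,W$ with $V=F+\sqrt{1-u_*}\,Y$. Each of $H_u$ and $V$ is a sum of two independent invariant matrices, which w.o.p. differ from $F'$ and $F''$ by $o(1)$ in norm. Conditioning on the two spectra shows that, on $\{w_N>0\}$, the conclusions of (B) hold w.o.p. for $V$ and for each $H_u$, uniformly in $u$.

Let $\varphi\ge0$ be smooth with compact support, and put $\Phi=\exp[-\sum_i\varphi(x_i)]$ with $x_i=N(E_i-E)$. The Hessian of $\sum_i\varphi(x_i)$ on $\mathbb S$ has eigenvalues $N^2(\varphi'(x_i)-\varphi'(x_j))/(x_i-x_j)$, $i\le j$. They are bounded by $CN^2(1+|x_i|)^{-1}(1+|x_j|)^{-1}$. The squared norm of the gradient is $N^2\sum_i\varphi'(x_i)^2$. Hence both the trace norm of $D^2\Phi$ and $|D^2\Phi[1,1]|$ are at most $CN^2\Gamma(E+i/N)^2$.

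By (12) and Gaussian integration by parts,

$$\frac d{du}\mathbb E\,w_N\Phi(H_u)=\frac12\,\mathbb E\,w_N\operatorname{Tr}\big[(\gamma-T)D^2\Phi(H_u)\big].$$

The direction of the identity contributes $\gamma N^{-1}D^2\Phi[1,1]$ to the trace, and (13) controls the rest. Exceptional events are negligible, because $D^2\Phi$ and $\mathbb E\|T\|^2$ are polynomially bounded. We conclude that

$$\big|\mathbb E\,w_N\big(\Phi(H)-\Phi(K)\big)\big|\le C\,Nt\,N^{-\alpha/10+2\xi}\log^2N=CN^{-3\alpha/100}\log^2N.\tag{14}$$

Let $\mathcal L(\rho)$ be the mean of $\exp[-\sum\varphi(x_i)]$ for the GOE bulk process of density $\rho$. Then $\mathcal L(0)=1$ and $|\mathcal L'|\le\int|x\varphi'(x)|dx$. We claim that, with $C$ depending only on $\varphi$,

$$\big|\mathbb E\,w_N\big(\Phi(K)-\mathcal L(\rho_0)\big)\big|\le C\sqrt\varepsilon\;\mathbb Ew_N+o(1).\tag{15}$$

Consider first $\rho_0>0$. We use the following case of Theorem 2.2 of [14]. Let $V$ be deterministic with polynomially bounded norm, and let $c\le\operatorname{Im}m_V(x+i\eta)\le C$ for $|x-E|\le N^{-1/4}$ and $N^{-1+\xi}\le\eta\le10$. Let $m_t$ be the solution in $\mathbb C^+$ of $m_t(z)=m_V(z+tm_t(z))$, and put $\pi\rho_t=\operatorname{Im}m_t(E+i0)$. Then, for our $t$, all correlation functions of $V+\sqrt t\,W$ at $E$, unfolded by $N\rho_t$, converge vaguely to those of the GOE bulk process.

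These correlation functions determine the process. So the mean of $\Phi(K)$ over $W$ is $\mathcal L(\rho_t)+o(1)$, uniformly over $V$ satisfying the conclusions of (B). The equation for $m_t$ implies $|m_t|\le t^{-1/2}$. Thus $z+tm_t$ lies in the domain of (8) when $z=E+iN^{-1+\xi}$. While it lies there, its imaginary part is at least $t(\pi\rho_0-\varepsilon)\gg N^{-1+\xi}$, so by continuity it stays there as $z$ descends to $E$. Hence $\pi|\rho_t-\rho_0|\le\varepsilon$, which gives (15).

For $\rho_0=0$ we must show that the window is empty. We first bound the density on the scale $L/N$, where $L=\varepsilon^{-1/2}$. Put $z=E+iL/N$ and $m=m_K(z)$, condition on $V$, and take $V$ diagonal. Let $m^{(i)}$ be $N^{-1}$ times the trace of the resolvent of the $i$-th minor of $K$, so that $|m-m^{(i)}|\le1/L$. Schur's formula reads

$$1/G_{ii}=V_{ii}-\omega^{(i)}+e_i,\qquad\omega^{(i)}=z+tm^{(i)}.$$

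Given the minor, $e_i$ is a centered Gaussian polynomial of degree two with variance $2t/N+2t^2\operatorname{Im}m^{(i)}/L$. The variable $y_i=-\operatorname{Im}(1/G_{ii})$ has conditional mean $\operatorname{Im}\omega^{(i)}$.

Suppose $\operatorname{Im}m^{(i)}\ge10/L$. Then $\operatorname{Im}\omega^{(i)}\asymp t\operatorname{Im}m^{(i)}$, and the conditional $L^4$ norm of $e_i$ is $O(\operatorname{Im}\omega^{(i)})$. Moreover $y_i$ is at least $t\operatorname{Im}m^{(i)}$ times a convex combination of independent squared standard Gaussians with weights at most $1/10$. The inverse square of such a combination has mean at most $\int_0^\infty x(1+x/5)^{-5}dx$. Since

$$\operatorname{Im}G_{ii}\,|V_{ii}-\omega^{(i)}|^2\le2y_i+2|e_i|^2/y_i,$$

the conditional mean of $\operatorname{Im}G_{ii}$ is at most $C\operatorname{Im}(V_{ii}-\omega^{(i)})^{-1}$.

Here $\omega^{(i)}$ may be replaced by $\omega=z+tm$, because $|\omega-\omega^{(i)}|\le\operatorname{Im}\omega/9$. On $\{w_N>0,\ \operatorname{Im}m\ge9/L\}$ the point $\omega$ lies w.o.p. in the domain of (8), where $\operatorname{Im}m_V\le\varepsilon$. Summing over $i$, and treating the event $\operatorname{Im}m<11/L$ trivially, we find

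$$\mathbb E\,w_N\operatorname{Im}m_K(z)\le C(1/L+\varepsilon)\,\mathbb Ew_N+o(1).\tag{16}$$

Next we show that the statistics hardly change under shifts of order $L/N$. Let $\Phi_x$ be $\Phi$ with $E$ replaced by $E+x/N$, where $|x|\le L$. Put $\eta_0=N^{-1+\xi}$ and $z_0=E+i\eta_0$. Let $\chi$ be a smooth bump of width of order $\eta_0$ that equals $1$ on $[E-\eta_0,E+\eta_0]$. Then $D\Phi_x(K)[\chi(K)]=-N\partial_x\Phi_x(K)$. Gaussian integration by parts gives

$$\mathbb E_WD\Phi_x[\chi(K)]=\mathbb E_W[\Phi_x\,\Theta],\qquad\mathbb E_W\Theta^2=\mathbb E_W\Big[\frac N{2t}\|\chi(K)\|_2^2+\operatorname{Tr}(D\chi(K))^2\Big],$$

where $\Theta=\frac N{2t}\operatorname{tr}[(K-V)\chi(K)]-\operatorname{Tr}D\chi(K)$.

The eigenvalues of $D\chi(K)$ are the divided differences of $\chi$, which are at most $C\eta_0/(|E_i-z_0||E_j-z_0|)$ in modulus. So $\operatorname{Tr}(D\chi)^2\le CN^2(\operatorname{Im}m_K(z_0))^2$. Also $\|\chi(K)\|_2^2\le CN\eta_0\operatorname{Im}m_K(z_0)$. Since $\eta_0/t\to0$, (8) yields

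$$|\partial_x\mathbb E\,w_N\Phi_x(K)|\le C\varepsilon\,\mathbb Ew_N+o(1).$$

The average of $1-\Phi_x(K)$ over $|x|\le L$ is at most $C\operatorname{Im}m_K(z)$. With (16) this gives $\mathbb E\,w_N(1-\Phi(K))\le C(1/L+\varepsilon+\varepsilon L)\mathbb Ew_N+o(1)$, which is (15).

It remains to remove the localization. Letting $N\to\infty$ in (B) shows that every atomless pair in $\mathcal U$ has a free convolution whose density at $E$ is within $\varepsilon$ of $\rho_0$. Choose a compact set of atomless pairs that contains $(\mu_1,\mu_2)$ with probability at least $1-\varepsilon$. Choose finitely many weights $w$ as above whose sum is at most $1$ and equals $1$ on this set. Multiply them by $g$ evaluated at the free convolution of the pair, where $0\le g\le1$ is continuous.

The distance between $\mu_H$ and $\mu_{F'}\boxplus\mu_{F''}$ tends to zero in probability. Summing (14) and (15) over the weights therefore gives

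$$\limsup_N\big|\mathbb E\,g(\mu_H)\Phi(H)-\mathbb E\,g(\mu)\mathcal L(\rho(E))\big|\le C\sqrt\varepsilon .$$

As $\varepsilon$ is arbitrary and the limit does not depend on the subsequence, this proves (I).

To complete (II), note that spacing ratios are unchanged by shifts and positive rescalings, so we may assume (1). Let $h:[0,\infty]\to[0,1]$ be continuous. Let $h_i$ be its value at the $i$-th ratio, with $0/0$ read as $1$, and let $\bar h$ be its mean per point in the GOE bulk process. If $\int\varphi=1$, then

$$\frac1N\sum_ih_i=\int dE\sum_i\varphi(N(E_i-E))\,h_i .$$

By (I) and Fatou's lemma, the lower limit of the expectation is at least $\bar h\,\mathbb E\int\rho=\bar h$. The same bound for $1-h$ gives convergence.

Finally we study the gap probability. The deterministic case of (III) is contained in (2). Since $E_{\rm GOE}(y)\ge1-y$, for the lower bound it suffices to show that

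$$\mathbb P\big(\rho(E)\le C/x\big)\ge cx^{-k\alpha}\qquad\text{for large }x.\tag{17}$$

Passing to a subsequence and rescaling, we take $\sigma=1$. Put $a_N(\kappa)=\Lambda\{X:n_X(1)\ge\kappa\}$, which is at most $1/\kappa$ by (4).

Suppose first that $a_N(\kappa)\ge a>0$ along a subsequence, for some $\kappa>0$. The set $\mathcal A_x=\{n_X(x)\ge\kappa\}$ has mass $a_N(\kappa)x^{-\alpha}$. For large $x$, with probability at least $1/2$, the matrix $H$ has no jump in $\mathcal A_x$ and at most $\kappa N/8$ eigenvalues outside $[-x/8,x/8]$. Each $X\in\mathcal A_x$ has two groups of at least $\kappa N/2$ eigenvalues separated by a distance $x$. By Weyl's inequalities, $\mu_{H+X}$ then belongs to the closed set

$$\mathcal C_x=\{\nu:\ \text{every open interval of length }x/2\text{ has mass at most }1-\kappa/4\}.$$

The Mecke formula [23], applied to configurations with exactly one jump in $\mathcal A_x$, gives $\mathbb P(\mu_H\in\mathcal C_x)\ge ax^{-\alpha}/2$. The same bound follows for $\mu$.

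Use (6) with $k>4/\kappa$. With probability at least $(ax^{-\alpha}/2)^k$, all $k$ copies of $\mu$ lie in $\mathcal C_x$. By (3), at each $z$ some $j$ has $\operatorname{Im}\omega_j\ge(1-1/k)\operatorname{Im}m_\mu/|m_\mu|^2$. For this $j$, (7) becomes

$$|m_\mu|\le\frac{4k^{1/\alpha}}x+|m_\mu|\Big(\frac{1-\kappa/4}{1-1/k}\Big)^{1/2}.$$

Hence $\sup\rho\le C/x$ on this event, and (17) holds.

Suppose instead that $a_N(\kappa)\to0$ for every $\kappa>0$. Since $\int n_X(1)^2\Lambda(dX)\le\kappa+a_N(\kappa)$, this integral tends to zero. Adding a jump $X$ changes $m_{H^\circ}(z)$ by at most $C_z\int_0^1n_X(x)dx$. This follows from the resolvent identity for the eigenvalues of $X^\circ$ in $[-1,1]$ and the rank inequality for the others. The Poisson Poincaré inequality [23] bounds the variance by the $\Lambda$-integral of the mean squared change. With Minkowski's inequality and homogeneity,

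$$\operatorname{Var}m_{H^\circ}(z)\le C_z^2\Big(\int_0^1x^{-\alpha/2}dx\Big)^2\int n_X(1)^2\Lambda(dX)\to0 .$$

Therefore $\rho(E)=\rho^\circ(E-\zeta)$ for a deterministic probability density $\rho^\circ$ and a limit $\zeta$ of the scalar parts. As $\mu$ is random, $\zeta$ is a nondegenerate $\alpha$-stable variable. Its density is thus at least $c|y|^{-1-\alpha}$ in one tail [17], say the positive one. We have $\rho^\circ(E-y)\le2/x$ on at least half of $[x,2x]$, so (17) holds with $k=1$.

We now exhibit each exponent. The function $E_{\rm GOE}$ is decreasing and decays faster than every power [24]. It is therefore enough to find ensembles with $\mathbb P(\rho(0)<1/x)\asymp x^{-k\alpha}$. For $k=1$ take $\sqrt S\,W$, with $S$ positive and strictly $\alpha/2$-stable. This is the stable limit of the ensembles of [2], and $\rho(0)=1/(\pi\sqrt S)$.

For $k\ge2$ choose $1/k<\kappa<1/(k-1)$. Let $A$ have the eigenvalues $1$ and $-1$, each $\lfloor\kappa N/2\rfloor$ times, and $0$ otherwise. Let $R_j$ be the points of a Poisson process of intensity $\alpha x^{-\alpha-1}dx$, let $O_j$ be independent Haar matrices, and put

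$$H=\sum_jR_jO_jAO_j^T .$$

This ensemble is invariant and $\alpha$-stable, with $\sigma^\alpha\to\kappa$. Given the $R_j$, the terms beyond the $n$-th have total mean square at most $\sum_{j>n}R_j^2$ in normalized trace. Hence (1) holds, and $\mu$ is the limit of the finite free convolutions of the measures $(1-\kappa)\delta_0+\frac\kappa2(\delta_{R_j}+\delta_{-R_j})$.

For a finite convolution take $z=i\eta$ in (3), and write $-1/m=iy$ and $\omega_j=iv_j$. The equations become

$$1-\frac{v_j}y=\frac{\kappa R_j^2}{R_j^2+v_j^2},\qquad\sum_j\Big(1-\frac{v_j}y\Big)=1-\frac\eta y .$$

In particular $(1-\kappa)y\le v_j\le y$. Put $\Xi(x)=\sum_j\kappa R_j^2/(R_j^2+x^2)$. Letting the number of terms tend to infinity and then $\eta\to0$, we obtain

$$\Xi(y_0)\le1\le\Xi\big((1-\kappa)y_0\big),\qquad y_0=\frac1{\pi\rho(0)}.\tag{18}$$

Since $k\kappa>1$, we have $\Xi(x)>1$ as soon as $k$ points exceed a large multiple of $x$. This has probability at least $cx^{-k\alpha}$.

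Conversely, put $b=1-(k-1)\kappa>0$ and $\delta^2=b/k$. If $\Xi(x)\ge1$, then either $k$ points exceed $\delta x$, or the points below $\delta x$ contribute at least $b$. The first event has probability $O(x^{-k\alpha})$. In the second, each term is at most $\delta^2$ and the sum has mean $O(x^{-\alpha})$, so Chernoff's bound gives probability $O(x^{-\alpha b/\delta^2})=O(x^{-k\alpha})$. By (18), $\mathbb P(y_0>x)\asymp x^{-k\alpha}$, which completes (III).

In summary, for $0<\alpha<2$, orthogonal invariance and stability force GOE fluctuations about the level density of each realization, as soon as that density has a nondegenerate limit. The integral formula of [2] for the gap probability has the form (2), with $\rho$ a semicircle of random radius. Polynomially slow decay occurs whenever the limiting density is random. Its exponent is not fixed by $\alpha$ alone: in the examples above it counts the large jumps needed to spread out the whole spectrum.

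Two questions remain open. We have not determined the exact order of $\mathcal E(\ell)$ for a general Lévy measure. Nor does (I) describe the eigenvalues on their own scale at the edges of the spectrum or far in its tails, where the results of [9] suggest non-GOE behavior.
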